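# Dynamic Driver Allocation Under Arbitrarily Correlated Demand: An Additive Approximation Scheme and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dark stores that share a roster must divide their drivers before the hour's orders are known. We determine when this joint problem can be solved nearly optimally in polynomial time. There are $L$ stores with common cost rates, $T$ hours, and at most $N$ drivers per hour, each able to deliver $v$ orders. Demand must be observed, unaffected by staffing, and possible to sample given its past. It is otherwise arbitrary. For $v=1$ and every fixed $\varepsilon>0$, we give a randomized policy that runs in time polynomial in $L$, $N$ and $T$. Its expected profit is within $\varepsilon\bar cNT$ of the true optimum, where $\bar c$ is the largest unit cost. For larger $v$, the loss grows by at most the cost of $v-1$ waiting orders per store per hour. Removing this extra term is PSPACE-hard for every $v\ge2$, even with one driver and independent two-regime stores. The scheme rests on a general theorem for control problems with exogenous information whose state changes a bounded number of times. The polynomial has high degree, so the results classify the problem and do not yet give a practical algorithm.

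## 1. Introduction

A quick-commerce operator places its drivers first and learns its orders afterwards. A driver sent to a quiet store is paid for nothing, while an order at an unstaffed store waits. When the whole city is busy, clearing that order takes a driver away from another one, and a single misplacement can be felt for the rest of the day. The rain or football match behind such a spell also affects many stores at once.

Gerum et al. (2026) model each store as a partially observed Markov decision process with a hidden demand regime. They prove that a single store is indexable and allocate the shared pool by a priority index. They set the joint problem aside as intractable and leave open how close their policy comes to its optimum. We ask how close any efficient policy can come.

The natural scale for the answer is the capacity $NT$ of the pool. With one order per driver-hour, a policy that serves only orders it has already seen loses $O(NT)$. The whole benefit of forecasting therefore lies on this scale, and the goal is to lose only an $\varepsilon$ fraction of it. The paper gives three results.

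The first is an approximation scheme (Theorem 2). When stores have common cost rates and $v=1$, the goal can be met in polynomial time for each fixed $\varepsilon$. The policy needs only a simulator of action-independent demand. It needs no independence across stores, stationarity, mixing or large-network limit, and it is compared with the optimal policy for the constrained problem.

The second is the general theorem behind the scheme (Theorem 1). Consider a control problem driven by an exogenous process that can be simulated. Suppose that total cost is bounded, that one-period decisions are tractable, and that the controlled state changes a bounded number of times. Then the problem has an additive approximation scheme that is polynomial in the horizon. The action may change every period, and the state may change at random. The key is a policy improvement step that halves the error at the price of one optimal stopping problem.

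The third result marks the limits (Theorem 3). For every $v\ge2$, the same goal is PSPACE-hard, even with one driver and independent, indexable stores. Thus, unless PSPACE $=$ BPP, such a scheme exists exactly when $v=1$. For $v=1$, neither polynomial dependence on $1/\varepsilon$ nor a constant-factor guarantee on cost is possible unless NP $\subseteq$ BPP.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 reduces the network to one controlled variable. Section 5 gives the general theorem, Section 6 treats the shared pool, and Section 7 concludes. All proofs are in Appendix A.

## 2. Literature Review

Three streams bear on these results: weakly coupled dynamic programs, approximation of multistage stochastic problems, and the complexity of stochastic control.

Index policies go back to Whittle (1988). Their asymptotic optimality was proved under an attractor condition by Weber and Weiss (1990), and for several actions by Hodge and Glazebrook (2015). Zhang, Hong and Wang (2025) obtain a long-run gap of $O(1/\sqrt L)$ per arm for heterogeneous, independent arms under a mixing assumption. Brown and Zhang (2022) allow a shared signal and prove asymptotic optimality using a relaxation indexed by its history. These results cover more general arms than ours, but their gaps vanish only as the network grows.

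General sampling methods for multistage problems take time exponential in the effective horizon (Kearns, Mansour and Ng, 2002; Swamy and Shmoys, 2012). Halman et al. (2014) give fully polynomial schemes for scalar dynamic programs with independent randomness. Levi et al. (2008) allow correlated demand for a single capacitated item and obtain a factor of two.

Closest to our method, Chen and Goldberg (2018) give a simulation-based approximation scheme for optimal stopping. We use their expansion as a subroutine. Chen (2021) extends that approach to problems with a limited number of moves, and Cetin, Chen and Goldberg (2025) treat online packing under general correlations. In our problem a new allocation is chosen every hour, its effect on the state is random, and one error can cost order $T$.

Papadimitriou and Tsitsiklis (1999) prove that general restless bandits are PSPACE-hard. Our reduction must work with ordinary backlogs and identical costs. It starts from games against nature (Papadimitriou, 1985) and the interactive proofs of Shamir (1992).

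Several supporting devices are borrowed. Section 4 is a workload reduction in the spirit of Harrison and Van Mieghem (1997). Section 6 uses shifted partitions (Hochbaum and Maass, 1985), Markov chain approximation (Kushner and Dupuis, 2001), linearization around a small sample (Arora, Karger and Karpinski, 1999), and pipage rounding (Ageev and Sviridenko, 2004).

## 3. Problem Description

In hour $t=1,\dots,T$, the operator assigns $a_{\ell,t}\in\mathbb Z_{\ge0}$ drivers to store $\ell$, subject to $\sum_\ell a_{\ell,t}\le N_t$. The pool sizes $N_t\le N$ are given, and $N\ge1$. Demands $x_{\ell,t}\in\mathbb Z_{\ge0}$ then arrive. The backlog at the end of the hour is
$$s_{\ell,t}=(s_{\ell,t-1}+x_{\ell,t}-va_{\ell,t})^+,\qquad s_{\ell,0}=0 .$$
Write $X_t$ and $S_t$ for total demand and total backlog.

A delivery earns the margin $q$, and a driver-hour costs $c_a$. A carried-over order costs $c_b$ per hour, and an order left at closing costs $c_{\rm lost}$. As in Gerum et al. (2026), $0<c<q<c_b<c_{\rm lost}$, where $c=c_a/v$. We use three assumptions.

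- **(A1)** The cost rates and $v$ are the same at all stores.
- **(A2)** Demand is bounded, is observed after each hour, and is unaffected by staffing.
- **(A3)** Given a demand history, a simulator draws the rest of the path from its conditional law.

Independent hidden Markov regimes with calendar effects satisfy (A3), by filtering and then sampling forward. So does a city-wide hidden chain with any number of listed regimes. The *size* $\Sigma\ge2$ of an instance bounds $L$, $T$, $vN$, the bit lengths of the data and of a demand path, and the expected time of a simulator call.

Let $W=\sum_{\ell,t}(va_{\ell,t}-s_{\ell,t-1}-x_{\ell,t})^+$ be the *waste*, the assigned capacity that finds no order. Deliveries total $\sum_tX_t-S_T$, and wages are $c$ times the sum of deliveries and waste. Profit therefore equals $(q-c)\sum_tX_t-\mathcal C$, where
$$\mathcal C=cW+\sum_{t=1}^Th_tS_t,\qquad h_t=c_b\ \ (t<T),\qquad h_T=\bar c:=c_{\rm lost}+q-c. \tag{1}$$
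Maximizing expected profit is the same as minimizing $\mathbb E\,\mathcal C$. Every coefficient in (1) is at most $\bar c$.

**Example.** Take $v=1$, $N_t=1$ and three stores. In hour 1, one order arrives at store 1 or store 2, with equal probability. Store 3 then receives one order per hour for $H$ hours. It continues to do so until closing exactly when the first order was at store 1.

Starting at store 1 costs $O(H)$. Any other start costs at least $c_bT/2$ in expectation, because a missed order at store 1 leaves a backlog that never clears. Exchanging stores 1 and 2 changes neither the law of any single store nor the joint law of the first $H+1$ hours. A policy that bases its first decision on those laws therefore loses $c_bT/4-O(H)$ on one of the two instances. Under correlation, neither store-level indices nor bounded lookahead can meet our goal.

## 4. Pooled Formulation

This section takes $v=1$. Define
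$$B_t=\sum_{u\le t}(N_u-X_u),\qquad J_t=\max_{0\le u\le t}B_u,\qquad G_t=B_{t-1}+N_t,\qquad Y_t=S_t+B_t .$$
Only $Y_t$ depends on the policy. It is the capacity lost through hour $t$, whether unassigned or wasted. It is non-decreasing and at least $B_t$, so $Y_t\ge J_t$. Up to a policy-independent term, (1) equals the *reduced cost*
$$cW+\sum_th_t(Y_t-J_t). \tag{2}$$

A *slot* is a pair $(\ell,j)$ with $1\le j\le N$. It stands for the $j$-th new order at store $\ell$, and it is *dead* in hour $t$ if $x_{\ell,t}<j$. A *plan* is a set $A$ of at most $N$ slots, and $w_t(A)$ is the number of its dead slots.

The *backlog-first rule* carries out a plan in two steps. It first assigns drivers to waiting orders. It then sends one remaining driver to the store of each slot in $A$, until the drivers or the slots run out.

**Proposition 1 (One controlled variable).** *Let $v=1$.*

*(i) Under the backlog-first rule with plans $A_t$, the waste in hour $t$ is at most $w_t(A_t)$, and*
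$$Y_t\le\max\{Y_{t-1},\,G_t-|A_t|\}+w_t(A_t),\qquad Y_t\le J_t+N .$$

*(ii) For any policy, let $A_t=\{(\ell,j):j\le a_{\ell,t}-s_{\ell,t-1}\}$, and let $u_t$ be the number of unassigned drivers. The waste in hour $t$ is $w_t(A_t)$, and*
$$Y_t=Y_{t-1}+u_t+w_t(A_t),\qquad Y_{t-1}+u_t\ge G_t-|A_t|,\qquad |A_t|+u_t\le N .$$

*(iii) Some deterministic optimal policy is backlog-first.*

The proof is in Appendix A.1.

The location of the backlog has dropped out, leaving one non-decreasing variable. The demand history remains part of the state, however, so backward induction is still exponential.

## 5. Control with Few State Changes

An *exogenous control problem* has a random scenario $\omega=(\omega_1,\dots,\omega_T)$ with finite support, whose law does not depend on the actions. It also has a finite set of controlled states.

In period $t$, the controller knows its state $i$ and $\omega_1,\dots,\omega_{t-1}$. It picks an action $a$ from a nonempty finite set, which may depend on this information. The next state $j$ is drawn from a kernel $p_t(j\mid i,a)$, which may depend on $\omega_1,\dots,\omega_t$. The cost $g_t(i,a,j)\ge0$ may depend on the whole scenario and is not observed. Total cost along any trajectory, from any starting point, is at most one.

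The problem has *depth* $n$ if the states have ranks in $\{0,\dots,n\}$ and every change of state lowers the rank. Its size $\Sigma\ge2$ bounds $T$, the number of states, and the bit lengths of scenarios and actions. It also bounds the expected time to evaluate $p$ and $g$ or to sample a scenario given a history.

Action sets may be exponentially large, so we specify how one period is optimized. An *$\eta$-selector* receives a period, a state $i$, a history and a list of scenarios extending that history. Each listed scenario comes with continuation values $\psi(j)\in[-1,1]$. Let $\operatorname{avg}$ denote the average over the list, and put
$$F(a)=\operatorname{avg}\sum_jp_t(j\mid i,a)\,[g_t(i,a,j)+\psi(j)] .$$
The selector returns an action $a$ such that
$$F(a)\le F(a')+\eta\operatorname{avg}\,[1-p_t(i\mid i,a')]\qquad\text{for every action }a'. \tag{3}$$
When the actions are listed explicitly, enumeration is a selector for every $\eta$.

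**Theorem 1 (Few state changes).** *Let $\eta\in(0,1)$. An exogenous control problem of depth $n$ with an $\eta$-selector has a randomized policy whose expected cost is within $5(n+1)\eta$ of optimal. The policy uses $\Sigma^{\mathrm{poly}(n,1/\eta)}$ expected operations and selector calls.*

The proof is in Appendix A.2.

To see the idea, suppose that the current policy is within $2\delta$ of optimal after every history. Act greedily with respect to its cost, but count staying in the same state as $\delta$ cheaper than it is. This rule alone can postpone a necessary change for too long. It is, however, within $\delta$ of optimal if it may hand control back to the old policy at the best time. Choosing that time is an optimal stopping problem. The error halves in each round, and the number of rounds does not depend on $T$.

## 6. Multi-Store Driver Allocation

### 6.1 The Allocation Policy

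Take $v=1$ and fix positive integers $\kappa$ and $m$. Draw $\theta$ uniformly from $\{0,\dots,\kappa N-1\}$, and call the integers congruent to $\theta$ modulo $\kappa N$ *marks*. Hour $t$ ends an *epoch* if $(J_{t-1},J_t]$ contains a mark or if $t=T$. An epoch may last many hours, but $J$ rises only by $O(\kappa N)$ during it.

Consider an epoch that starts after hour $\tau$. Its *fine system* starts from $y_\tau=J_\tau+N$, or from $y_0=0$ in the first epoch. It follows
$$y_t=\max\{y_{t-1},\,G_t-|A_t|\}+w_t(A_t) \tag{4}$$
and pays $c\,w_t(A_t)+h_tN\,\chi\big((y_t-J_t)/N\big)$ per hour, where $\chi(z)=\min\{1,z^+\}$.

Its *coarse system* starts from $\hat y_\tau=(y_\tau-J_\tau)/N$ and follows
$$\hat y_t=\max\Big\{\hat y_{t-1},\ \frac1m\Big\lceil m\,\frac{G_t-|A_t|-J_\tau}{N}\Big\rceil\Big\}+\hat w_t,\qquad m\hat w_t\sim\mathrm{Binomial}\Big(m,\frac{w_t(A_t)}N\Big). \tag{5}$$
It pays $cN\hat w_t+h_tN\,\chi\big(\hat y_t-(J_t-J_\tau)/N\big)$ per hour. Once $\hat y\ge\kappa+2$, only the empty plan is allowed.

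The coarse state changes at most $m(\kappa+3)$ times, whatever $L$, $N$ and $T$ may be. The online policy has three steps.

1. In each epoch, apply Theorem 1 to the coarse system to choose the plans.
2. Carry out each plan in the real network by the backlog-first rule.
3. After observing demand, draw $\hat w_t$ and update $\hat y_t$.

For $v\ge2$, we run this policy on a pool of $vN_t$ single trips. A store receives a driver for every $v$ trips credited to it.

**Theorem 2 (Approximation scheme).** *Assume (A1)–(A3) and let $\varepsilon\in(0,1)$. There is a randomized policy that respects the pool in every hour, runs in expected time $\Sigma^{\mathrm{poly}(1/\varepsilon)}$, and has expected profit within*
$$\bar c\,T\,\big[\varepsilon vN+(v-1)L\big]$$
*of the optimum. In particular, the loss is at most $\varepsilon\bar cNT$ when $v=1$.*

The proof is in Appendix A.3.

Restarting at each epoch costs little even though demand need not mix. A policy that has fallen behind can imitate the optimum while omitting a random part of its plan. Each driver that the optimum fails to use then gives the imitator a chance to catch up.

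### 6.2 Limits of Approximation

**Theorem 3 (Hardness).** *Fix rational cost rates as in Section 3.*

*(i) For each fixed $v\ge2$, it is PSPACE-hard to estimate the optimal expected profit within $c_bT/6$. This holds with $N_t\in\{0,1\}$ and independent stores, each with at most two hidden regimes and calendar-dependent demand. Unless PSPACE $=$ BPP, no polynomial-time policy is always within $c_bT/6$ of optimal.*

*(ii) Let $v=1$ and allow a city-wide hidden regime. Unless NP $\subseteq$ BPP, no policy meets the bound of Theorem 2 in time polynomial in $\Sigma$ and $1/\varepsilon$. Under the same condition, no polynomial-time policy always keeps $\mathbb E\,\mathcal C$ within a constant factor of its minimum.*

The proof is in Appendix A.4.

With $v\ge2$, the stores that hold a partial load record earlier decisions, and later orders can test that record. This source of hardness disappears if a driver's $v$ trips may be split among stores. That version is the unit-capacity problem with pool $vN_t$.

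## 7. Conclusions

With common costs and exogenous demand that can be simulated, the capacity of a driver decides whether the shared pool has an additive approximation scheme on the scale $NT$. At one order per driver-hour, a scheme exists for any number of stores, any horizon and any correlation. At two or more, the same guarantee is PSPACE-hard even for independent stores.

The degree of our polynomial is far too large for deployment, and reducing it is the main practical question. Store-dependent backlog costs are not covered. For $v\ge2$, the unavoidable extra loss per hour lies between a constant and a multiple of $L$, and its exact order remains open.

## Appendix A. Proofs

### A.1 The pooled formulation

**Proof of Proposition 1.** (i) Suppose that store $\ell$ receives $z$ drivers beyond its backlog. Then the plan contains at least $z$ of its slots, and at most $x_{\ell,t}$ of these are not dead. Its waste $(z-x_{\ell,t})^+$ is therefore at most its number of dead slots.

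The number of unassigned drivers is $u_t=(N_t-S_{t-1}-|A_t|)^+$. Hence $Y_{t-1}+u_t=\max\{Y_{t-1},G_t-|A_t|\}$, and adding the waste gives the first inequality.

For the second, use induction. If $S_{t-1}\ge N_t$, no capacity is lost and $Y_t=Y_{t-1}$. Otherwise all waiting orders are served, so $S_t\le X_t$ and $Y_t\le G_t\le J_t+N$.

(ii) Store $\ell$ has exactly $(a_{\ell,t}-s_{\ell,t-1}-x_{\ell,t})^+$ dead slots in $A_t$. This gives the waste and the identity for $Y_t$. The two inequalities follow from $|A_t|\le N_t-u_t\le S_{t-1}+|A_t|$.

(iii) Take the plans in (ii) for a deterministic optimal policy, and carry them out by the backlog-first rule. By (i), (ii) and induction, neither the waste nor any $Y_t$ increases. ∎

### A.2 Few state changes

Write $\mathbb E_t$ for expectation given $\omega_1,\dots,\omega_t$. Let $V_t(i)$ be the optimal expected cost of periods $t+1,\dots,T$ from state $i$. Transitions reveal nothing further about the future of the scenario, so $V$ satisfies the usual Bellman equation.

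A *strategy for $i$* consists of one policy starting from $i$ for every time $t$ and history through $t$. Its expected cost is denoted $K_t(i)$. The inequalities below hold at every history of positive probability.

Fix $i$. Suppose that each state $j$ of lower rank has a strategy with $K_t(j)\le V_t(j)+\gamma$. Put
$$\xi_t(a)=p_t(i\mid i,a),\qquad \bar g_t(a)=\sum_jp_t(j\mid i,a)\,g_t(i,a,j)+\sum_{j\ne i}p_t(j\mid i,a)\,K_t(j).$$
Define a benchmark by $H_T=0$ and
$$H_{t-1}=\min_a\ \mathbb E_{t-1}\big[\bar g_t(a)+\xi_t(a)H_t+\eta(1-\xi_t(a))\big].$$
Inserting an action that is optimal for $V$ gives, by backward induction,
$$0\le H_t\le V_t(i)+\gamma+\eta. \tag{6}$$

**Lemma 1 (Halving).** *Let $\delta,\beta\ge0$, and let a strategy for $i$ have cost $K_t\le H_t+2\delta$ for all $t$. Suppose that the actions $\sigma_t$, chosen before period $t$, satisfy for every action $a$*
$$\mathbb E_{t-1}\big[\bar g_t(\sigma_t)+\xi_t(\sigma_t)(K_t-\delta)\big]\le\mathbb E_{t-1}\big[\bar g_t(a)+\xi_t(a)(K_t-\delta)+\eta(1-\xi_t(a))\big]+\beta. \tag{7}$$
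*Define $U_T=0$ and*
$$U_{t-1}=\min\big\{K_{t-1},\ \mathbb E_{t-1}[\bar g_t(\sigma_t)+\xi_t(\sigma_t)U_t]\big\}.$$
*Then $U_t\le H_t+\delta+(T-t)\beta$ for all $t$.*

**Proof.** The claim holds at $T$. Assume it at $t$. Put $z=(T-t)\beta$ and $D=K_t-\delta-H_t$, so that $D^+\le\delta$. Since also $U_t\le K_t$,
$$U_t\le\min\{K_t,H_t+\delta\}+z=(K_t-\delta)+(\delta-D^+)+z .$$
The last two terms are non-negative, and $0\le\xi_t\le1$. Apply (7) with an action $a$ that attains $H_{t-1}$. This gives
$$\mathbb E_{t-1}[\bar g_t(\sigma_t)+\xi_t(\sigma_t)U_t]\le H_{t-1}+\mathbb E_{t-1}[\xi_t(a)D]+\beta+\mathbb E_{t-1}[\delta-D^+]+z .$$
Because $\xi_t(a)D\le D^+$, the right side is at most $H_{t-1}+\delta+\beta+z$. ∎

The next lemma is the expansion of Chen and Goldberg (2018), in the sampled form that we need.

**Lemma 2 (Stopping).** *Let $Z_s,\dots,Z_T$ and $\hat Z^1_s,\dots,\hat Z^1_T$ be adapted processes in $[0,1]$ that differ by at most $\zeta$. Define*
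$$\hat Z^{j+1}_t=\hat Z^j_t-\hat{\mathbb E}_t\Big[\min_{s\le u\le T}\hat Z^j_u\Big],$$
*where $\hat{\mathbb E}_t$ averages over a fixed list of scenarios extending the history through $t$. The lists may depend on $j$. Then $\rho=\min\{t:\hat Z^k_t\le1/k\}$ exists on every scenario. If every average is within $\zeta$ of the corresponding conditional expectation, then for every stopping time $\rho'$,*
$$\mathbb E_sZ_\rho\le\mathbb E_sZ_{\rho'}+1/k+2^k\zeta .$$

**Proof.** Let $\mu_j=\min_u\hat Z^j_u$. On each listed scenario, $\mu_j\le\hat Z^j_t$. By induction, $0\le\hat Z^{j+1}\le\hat Z^j$, so $\mu_j$ is non-increasing in $j$. At time $T$ the averages are exact, which gives
$$0\le\hat Z^{k+1}_T=\hat Z^1_T-\sum_{j\le k}\mu_j\le1-k\mu_k .$$
Hence $\rho$ exists.

Define $Z^j$ by the same recursion from $Z^1=Z$, with exact expectations. Then $Z^k\ge0$, and $Z-Z^k$ is a martingale. Each step at most doubles the error and adds $\zeta$, so $|\hat Z^k-Z^k|\le2^k\zeta$. Optional stopping gives
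$$\mathbb E_s[Z_\rho-Z_{\rho'}]=\mathbb E_s[Z^k_\rho-Z^k_{\rho'}]\le1/k+2^k\zeta .\qquad∎$$

**Proof of Theorem 1.** Set
$$k=\lceil2/\eta\rceil,\qquad R=\lceil\log_2(1/\eta)\rceil,\qquad \zeta=\frac{\eta}{2(4T+2^k)} .$$
We construct strategies in increasing order of rank. For state $i$, begin with any feasible strategy, which satisfies $K_t\le H_t+e$ with $e=1$. Then perform $R$ rounds of improvement.

*One round.* The round defines the following tables. Each entry uses its own $M$ independent samples.

1. For every history, estimate by simulation the cost of the current strategy and of the strategies of lower rank.
2. For every history through $t-1$, call the selector on sampled scenarios to obtain $\sigma_t$. Use the estimates as continuation values, with the value at $i$ reduced by $\delta=e/2$.
3. For times $s\le t$, consider the policy that starts in $i$ at $s$, follows $\sigma$ through period $t$, and then starts the current strategy. If the state changes first, it starts the strategy of the new state. Let $Z_t$ be its expected total cost from $s$, given the history through $t$. Estimate $Z_t$ by simulation, and form $\hat Z^1,\dots,\hat Z^k$ as in Lemma 2.

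The new strategy, started at $s$, is the policy of step 3 with $t$ replaced by the stopping time $\rho$ of Lemma 2.

*Accuracy.* Suppose that every sample average is within $\zeta$ of its mean. In step 2 we require this for both sides of (3) and for every action. Then (7) holds with $\beta=4\zeta$, since each side carries one sampling error and one error in the estimated costs.

The new strategy costs $\mathbb E_sZ_\rho$. Stopping at the first time with $U_t=K_t$ would cost $U_s$. By Lemmas 1 and 2, the new cost is at most
$$H_s+e/2+4T\zeta+1/k+2^k\zeta\le H_s+e/2+\eta .$$
We therefore replace $e$ by $e/2+\eta$. After $R$ rounds, $e\le3\eta$, and (6) gives $K_t(i)\le V_t(i)+\gamma+4\eta$. Induction on rank bounds the final error by $4(n+1)\eta$.

Counting states of equal rank together, there are $d=O((n+1)Rk)$ successive tables. Each involves at most $2^{\mathrm{poly}(\Sigma)}$ pairs of an entry and an action. Given the earlier tables, each average is over independent bounded variables. By Hoeffding's inequality and a union bound, some $M=\mathrm{poly}(\Sigma,d,1/\zeta)$ makes all averages accurate with probability at least $1-\eta$. The remaining event adds at most $\eta$ to the expected cost.

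*Running time.* An entry is computed only when first requested, and is then stored. This has the same law as drawing all tables in advance, independently of the real scenario. Computing an entry takes at most one selector call and $\mathrm{poly}(\Sigma,M,d)$ requests to earlier tables. The recursion has at most $d$ levels, so the total work is $\Sigma^{\mathrm{poly}(n,1/\eta)}$. ∎

### A.3 The approximation scheme

Rescale costs so that $\bar c=1$, and take $v=1$ until the last step. The process $J$ rises by at most $N$ per hour. If hour $t$ belongs to the epoch starting after $\tau$, then $(J_\tau,J_{t-1}]$ contains no mark. Hence
$$J_t-J_\tau\le(\kappa+1)N,\qquad G_t-J_\tau\le(\kappa+1)N. \tag{8}$$
It follows from (5) that coarse states at or above $\kappa+2$ are absorbing. It also follows that $\sum_t\hat w_t\le\kappa+3$ and $\hat y_t\le\kappa+3$ within an epoch.

By Proposition 1(i), carrying out any plans in the real network gives $Y_t\le\min\{y_t,J_t+N\}$. The reduced cost (2) is therefore at most the total cost of the fine systems.

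**Lemma 3 (Restarting).** *Some randomized policy for the fine systems has expected total cost at most the optimal expected reduced cost plus $8NT/\kappa$. Under this policy, $\sum_tw_t(A_t)\le(\kappa+2)N$ in every epoch.*

**Proof.** Take a deterministic optimal backlog-first policy. Let $A_t^*$, $u_t^*$, $w_t^*$ and $Y_t^*$ be its quantities from Proposition 1(ii). They satisfy $J_t\le Y_t^*\le J_t+N$.

We maintain an integer $d_t\in[0,N]$ with $y_t\le Y_t^*+d_t$. It is zero in the first epoch and is reset to $N$ at the start of each later one.

Let $d$ be its value entering hour $t$. Form a collection consisting of the slots of $A_t^*$ and $u_t^*$ dummies. Choose $\min\{d,|A_t^*|+u_t^*\}$ of its members uniformly at random, and obtain $A_t$ by deleting the chosen slots from $A_t^*$.

Suppose that $b$ slots and $f$ dummies were chosen, and that $b'$ of the chosen slots turn out dead. Set $d_t=d-b'-f$. Then $w_t(A_t)=w_t^*-b'$. Using $f\le u_t^*$ and $b+f\le d$, the two branches of (4) satisfy
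$$y_{t-1}+w_t(A_t)\le Y_t^*-u_t^*+d-b'\le Y_t^*+d_t,$$
$$G_t-|A_t|+w_t(A_t)\le Y_t^*+b-b'\le Y_t^*+d_t .$$
So the invariant holds, and hour $t$ costs at most $d_t$ more than under the optimum.

The collection has at most $N$ members, so each is chosen with probability at least $d/N$. Exactly $w_t^*+u_t^*=Y_t^*-Y_{t-1}^*$ members are dead slots or dummies. Condition on $\theta$ and the whole demand path $\omega$. For $t$ in an epoch starting after $\tau>0$,
$$\mathbb E[d_t\mid\omega,\theta]\le Ne^{-(Y_t^*-Y_\tau^*)/N}\le Ne^{1-(J_t-J_\tau)/N}.$$

Let $z=(J_{t-1}-\theta)\bmod\kappa N$, which is uniform given $\omega$. The mark $J_{t-1}-z$ lies in $(J_{\tau-1},J_\tau]$, so $J_t-J_\tau\ge z+1-N$. Therefore
$$\mathbb E\,d_t\le\frac{e^2}{\kappa}\sum_{z\ge0}e^{-(z+1)/N}\le\frac{8N}\kappa .$$

Finally, for an epoch ending at $t$, the sum of the $w_u(A_u)$ is at most $Y_t^*-Y_\tau^*\le J_t+N-J_\tau$. By (8), this is at most $(\kappa+2)N$. ∎

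**Lemma 4 (Coarsening).** *Fix the demand path and $\theta$. Run (4) and (5) through one epoch with the same plans, which may depend on earlier binomial draws and on independent randomness. If $\mathbb E\sum_tw_t(A_t)\le(\kappa+3)N$, the two expected costs differ by at most $\alpha N$ times the length of the epoch, where $\alpha=5\sqrt{(\kappa+3)/m}$.*

**Proof.** The process $\mathcal M_t=\sum_{\tau<u\le t}(\hat w_u-w_u(A_u)/N)$ is a martingale, so the expected waste costs agree. Its final variance is at most $(\kappa+3)/m$.

Unrolling (4) expresses $y_t$ as a maximum of terms. Each is a starting value plus a sum of consecutive wastes. The same holds for (5), with starting values rounded by at most $1/m$. Hence
$$\big|\hat y_t-(y_t-J_\tau)/N\big|\le1/m+2\max_u|\mathcal M_u| .$$
By Doob's inequality, the right side has expectation at most $1/m+4\sqrt{(\kappa+3)/m}\le\alpha$. The claim follows because $\chi$ is 1-Lipschitz and $h_t\le1$. ∎

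**Lemma 5 (Choosing a plan).** *Suppose that the costs of the coarse system are scaled into $[0,1]$ by a factor that depends only on the scenario. Then it has an $\eta$-selector whose running time is $(LN+1)^{O(m^2/\eta)}$ times a polynomial in the length of its input.*

**Proof.** There is nothing to choose when only the empty plan is allowed. Otherwise, let $D_j$ be the set of dead slots in listed scenario $j$, and put $f_j(A)=|A\cap D_j|/N$. The state changes whenever $\hat w_t>0$, which has probability at least $f_j(A)$. It suffices to find, for each size $b\in\{1,\dots,N\}$, a plan $A$ with
$$F(A)\le F(A^*)+\eta\operatorname{avg}f_j(A^*)\qquad\text{for all plans }A^*\text{ of size }b. \tag{9}$$
We then return the best of these plans and the empty plan.

For fixed $b$, the next state and the cost depend on the plan only through $\hat w_t$. Thus $F(A)=\operatorname{avg}\varphi_j(f_j(A))$, where $\varphi_j$ is a Bernstein polynomial of degree $m$ with coefficients in $[-1,2]$. In particular, $|\varphi_j''|\le\Gamma:=6m^2$ on $[0,1]$. Let $r=\lceil2\Gamma/\eta\rceil$. If $N\le r$, enumerate all plans.

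Now suppose that $N>r$. For each $r$-tuple of slots, let $\tilde f_j$ be $b/N$ times the fraction of the tuple that lies in $D_j$. Define
$$Q_j(f)=\varphi_j(\tilde f_j)+\varphi_j'(\tilde f_j)(f-\tilde f_j)+\tfrac\Gamma2(f-\tilde f_j)^2 .$$
On $[0,1]$ we have $\varphi_j(f)\le Q_j(f)\le\varphi_j(f)+\Gamma(f-\tilde f_j)^2$. If the tuple is sampled uniformly with replacement from $A^*$, then $\tilde f_j$ has mean $f_j(A^*)$ and variance at most $f_j(A^*)/r$. Some tuple therefore satisfies
$$\operatorname{avg}Q_j(f_j(A^*))\le F(A^*)+\frac\Gamma r\operatorname{avg}f_j(A^*). \tag{10}$$

For every tuple, consider vectors $\lambda\in[0,1]^{LN}$ with coordinate sum $b$, and put $f_j(\lambda)=\sum_{i\in D_j}\lambda_i/N$. Define
$$\Psi^+(\lambda)=\operatorname{avg}\Big[Q_j(f_j(\lambda))+\frac{\Gamma}{2N}f_j(\lambda)\Big],$$
$$\Psi(\lambda)=\operatorname{avg}\Big[Q_j(f_j(\lambda))+\frac\Gamma{2N^2}\sum_{i\in D_j}\lambda_i(1-\lambda_i)\Big]\le\Psi^+(\lambda).$$
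Minimize $\Psi^+$. This is a convex quadratic program with rational data, which is solvable in polynomial time (Kozlov et al., 1980).

If the minimizer is not integral, it has two fractional coordinates $i$ and $i'$. In the direction that raises one and lowers the other, $\Psi$ has second derivative
$$-\frac{2\Gamma}{N^2}\operatorname{avg}\mathbf 1\{i,i'\in D_j\}\le0 .$$
We can therefore move to one end of this segment without increasing $\Psi$, making another coordinate integral. Repeating this gives a plan $A$ of size $b$ with
$$F(A)\le\Psi(\mathbf 1_A)\le\Psi^+(\mathbf 1_{A^*}).$$
For the tuple in (10), this yields the inequality in (9), since $\Gamma/r+\Gamma/(2N)\le\eta$. The best plan over all tuples satisfies (9) for every $A^*$. ∎

**Proof of Theorem 2.** Choose
$$\kappa=\lceil24/\varepsilon\rceil,\quad m=\lceil900(\kappa+3)/\varepsilon^2\rceil,\quad n=m(\kappa+3),\quad \eta=\frac{\varepsilon}{15(n+1)(\kappa+4)} .$$

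*Solving one epoch.* Condition on $\theta$ and the history through $\tau$. Let $\Lambda(\omega)\in[1,T]$ be the length of the epoch. Extend the coarse system to hour $T$ by freezing its state, at no cost and with only the empty plan allowed, once the epoch ends. Its state is a non-decreasing multiple of $1/m$ in $[0,\kappa+3]$, so it has depth $n$. Its total cost is at most $(\kappa+4)N\Lambda$.

Divide all costs by $(\kappa+4)N\Lambda(\omega)$, and reweight the law of $\omega$ by $\Lambda/\mathbb E_\tau\Lambda$. Together, these changes divide the expected cost of every policy by $(\kappa+4)N\,\mathbb E_\tau\Lambda$. Given any history, the new law can be sampled by accepting a simulated path with probability $\Lambda/T$. This takes at most $T$ trials on average.

Theorem 1 and Lemma 5 now give a policy whose expected coarse cost exceeds the optimum by at most
$$5(n+1)\eta(\kappa+4)N\,\mathbb E_\tau\Lambda=\tfrac\varepsilon3N\,\mathbb E_\tau\Lambda .$$
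The epoch lengths sum to $T$, so these errors total $\varepsilon NT/3$. All parameters are polynomial in $1/\varepsilon$, which gives the stated running time.

*Comparing costs.* Our policy has $\sum_t\hat w_t\le\kappa+3$ in each epoch, so Lemma 4 applies. Its expected reduced cost in the real network is therefore at most its expected coarse cost plus $\alpha NT$.

In the other direction, run the plans of Lemma 3 in the coarse system. Lemma 4 applies again. Switching to the empty plan once $\hat y\ge\kappa+2$ makes this policy admissible. The switch does not raise its cost, because $\chi$ then equals one for the rest of the epoch by (8).

The expected optimal coarse costs thus sum to at most the optimal reduced cost plus $(8/\kappa+\alpha)NT$. Our total loss is at most
$$(\varepsilon/3+8/\kappa+2\alpha)NT\le\varepsilon NT .$$

*General $v$.* Consider the unit-capacity problem with pool $vN_t$ and the same coefficients in (1). Its optimal cost is no larger than the original one, since a driver can be replaced by $v$ trips. Run the preceding policy on it, with trip allocations $a'_{\ell,t}$ and backlogs $s'_{\ell,t}$. Its loss is at most $\varepsilon vNT$.

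Each hour, add $a'_{\ell,t}$ to the credit of store $\ell$. Then send drivers one at a time to stores with credit at least $v$, deducting $v$ each time. Stop when $N_t$ drivers have been sent or no store qualifies. Let $o_{\ell,t}\ge0$ be the remaining credit.

In the first case total credit does not rise, and in the second every credit is at most $v-1$. Hence $\sum_\ell o_{\ell,t}\le(v-1)L$ always. Since
$$va_{\ell,t}=a'_{\ell,t}+o_{\ell,t-1}-o_{\ell,t},$$
induction gives $s_{\ell,t}\le s'_{\ell,t}+o_{\ell,t}$.

Total waste equals assigned capacity minus demand plus final backlog. Assigned capacity falls by $\sum_\ell o_{\ell,T}$, and final backlog rises by at most that amount. So waste does not increase, and the rounding adds at most $(v-1)LT$ to the cost. Restoring the factor $\bar c$ completes the proof. ∎

### A.4 Hardness

**Proof of Theorem 3.** In both parts, the cost of every policy is polynomially bounded. The expected cost of a polynomial-time policy can therefore be estimated by simulation to any inverse-polynomial accuracy. It suffices to establish gaps in the optimal cost.

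**(i)** Let $\Phi$ be a formula in conjunctive normal form over $p_1,r_1,\dots,p_n,r_n$. A player chooses each $p_i$ after seeing the fair coins $r_1,\dots,r_{i-1}$. The *value* of $\Phi$ is the largest probability with which the player can satisfy it.

It is PSPACE-hard to distinguish value one from value at most $1/2$. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992). Encode the verifier as a formula, let the player choose its auxiliary variables last, and insert dummy variables for strict alternation.

We may assume that clauses are nonempty and do not repeat a variable. We then add the clauses $p_i\vee\neg p_i$, which do not change the value.

*Construction.* Create a *literal store* for each of $p_i$ and $\neg p_i$. Create a *coin store* for each $r_i$, whose hidden regime is $r_i$ throughout. An *order hour* has no driver. A *driver hour* has one driver and no arrivals. The schedule begins with $n$ rounds, where round $i$ consists of the following hours.

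1. An order hour brings $v-1$ orders to each of the stores $p_i$ and $\neg p_i$.
2. A driver hour follows.
3. Two order hours follow. Coin store $i$ receives $v$ orders in the first if $r_i=1$, and in the second otherwise.
4. A driver hour ends the round.

Next, each clause $C$ is tested as follows.

1. An order hour brings one order to each literal store in $C$. It brings $v$ orders to each coin store whose literal in $C$ is true.
2. A driver hour follows.
3. An order hour brings $v-1$ orders to each literal store in $C$. It brings $v$ orders to each coin store whose literal in $C$ is false.
4. The test ends with $|C|-1$ driver hours.

Let $T_0$ be the length of this schedule. From then until $T$ there are no drivers and no orders.

Call a load of $v$ deliveries *full*. Define the *loss* as the sum, over driver hours, of $v$ minus the deliveries made. Counting orders shows that $S_{T_0}$ equals $n(v-2)$ plus the loss.

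During the rounds, only coin stores can supply full loads, and each can do so once. The rounds contain $2n$ driver hours, so the loss is at least $n$. Call a run *perfect* if the loss equals $n$.

*Value one.* Follow a winning strategy. In round $i$, empty the store of the false literal and then the coin store. Each true literal store keeps $v-1$ orders.

In every test, a true literal supplies a full load for the first driver hour. Each store of the clause receives $v$ orders in total, so the other $|C|-1$ loads are also full and the backlogs are restored. The run is always perfect.

*Value at most $1/2$.* Consider a perfect run. The rounds must contain $n$ full loads, which empty the coin stores. They must also contain $n$ loads of size $v-1$, which empty $n$ distinct literal stores. Call the other $n$ literals *kept*.

Every load in the tests is full. A test thus preserves each backlog modulo $v$, and it preserves the total backlog. Since all backlogs start below $v$, it restores them exactly. Its first load can be full only if the clause contains a kept literal or a true coin literal. The added clauses therefore force exactly one kept literal in each pair, and the kept literals together with the coins satisfy $\Phi$.

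By the end of the first driver hour of round $i$, at most $i-1$ of the $2i-1$ loads are full. So at least $i$ literal stores have been emptied. They all belong to the first $i$ pairs, with at most one per pair. Hence the choice in pair $i$ is made in that hour, before $r_i$ is revealed.

Given any policy, define $p_i$ to be false exactly when the policy sends that driver to store $p_i$. This is a legal, possibly randomized, strategy for the player, and it wins on every perfect run. A run is therefore perfect with probability at most $1/2$.

*The gap.* The optimal expected backlog at $T_0$ is $n(v-1)$ in the first case. In the second, every policy leaves at least $n(v-1)+1/2$. Costs through $T_0$ are bounded by a polynomial that does not depend on $T$. For a sufficiently large polynomial $T$, the two cases are therefore separated by a known interval of length $2c_bT/5$. An estimate within $c_bT/6$ distinguishes them.

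**(ii)** Take a graph with $E\ge1$ edges and an integer $k\ge1$. Create a store for each vertex, and let the city-wide regime be a uniformly random edge. In hour 1, each endpoint of that edge receives one order. There are no other orders. Set $N_1=k$, $N_2=1$, and $N_t=0$ afterwards.

If the graph has a vertex cover of size at most $k$, staff that cover in hour 1 and serve any remaining order in hour 2. This costs at most $\bar c(k+1)$.

Otherwise, every first allocation misses both endpoints with probability at least $1/E$. At least one order then waits until closing, so every policy costs at least $c_bT/E$ in expectation.

For polynomially large $T$, a constant-factor policy distinguishes these cases. So does a policy meeting the bound of Theorem 2 with $\varepsilon=c_b/(4\bar ckE)$. Since vertex cover is NP-hard, either one would imply NP $\subseteq$ BPP if it ran in the stated time. ∎
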